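# LINEAR-SIZE SPECTRAL SPARSIFIERS FOR LINEAR SGD AND QUANTUM LAPLACIANS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that every interpolating least squares problem in $d$ dimensions has a reweighted subset of $O(d/\epsilon^2)$ examples with the same mean-square learning rate thresholds, up to a factor $1\pm\epsilon$, at every batch size. For learning rates bounded away from instability, the subset also reproduces all $d(d+1)/2$ decay rates of SGD, and its error covariance in Frobenius norm at all times. The proof is a noncommutative extension of the Batson–Spielman–Srivastava theorem: any sum $\sum_i\|A_iX-YB_i\|_F^2$ over $d\times d$ matrices is approximated to relative error $\epsilon$ by $O(d/\epsilon^2)$ reweighted terms, although it has $2d^2$ variables. This size is optimal for $d^{-1/2}\le\epsilon\le1/2$. It also gives spectral sparsifiers of Kraus rank $O(d/\epsilon^2)$ for self-adjoint unital quantum channels.

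## 1 Overview

Let $\mathcal D$ be a dataset whose examples have losses $\frac12(w-w^*)'M(w-w^*)$, where $M\succeq0$ is a $d\times d$ matrix. One linear equation corresponds to $M=xx'$. An example with several outputs has higher rank, and we allow any rank. Assume $E\|M\|^2<\infty$ and $H=E[M]\succ0$.

Run SGD with learning rate $\alpha>0$, averaging $b$ independent examples per step. The error $\eta_k=w_k-w^*$ has second moment $\Sigma_k=E[\eta_k\eta_k']$, which obeys

$$\Sigma_{k+1}=T(\Sigma_k),\qquad T=I-\alpha L+\alpha^2Q_b \tag{1}$$

$$L(X)=HX+XH,\qquad Q_b(X)=\tfrac1bE[MXM]+(1-\tfrac1b)HXH \tag{2}$$

These operators act on symmetric matrices and are self-adjoint for $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. Bulatov and Grossman [4] study three thresholds, which we state for general $b$:

- $\alpha_a^{\rm gd}=2/\|H\|$, for convergence of gradient descent
- $\alpha_m(b)=\max\{\alpha:\alpha Q_b(I)\preceq2H\}$, for monotonic decrease of $E\|\eta_k\|^2$
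- $\alpha_a(b)=\max\{\alpha:\alpha Q_b\preceq L\}$, for convergence of $E\|\eta_k\|^2$ to zero

They reduce the last one to a $d\times d$ eigenvalue problem for Gaussian data, while general data leads to a problem of size $d^2$. They also observe that $T$ is completely positive, with $d(d+1)/2$ Kraus operators in the Gaussian case.

At $b=1$ each example supplies one Kraus operator. So how many examples does it take to reproduce SGD? We show that order $d$ is enough for every dataset.

Below, $C$ is a universal constant, $0<\epsilon\le1/2$, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. A tilde marks quantities computed on the smaller dataset.

**Theorem 1.** *There is a distribution $\tilde{\mathcal D}$ on at most $Cd/\epsilon^2$ examples of $\mathcal D$ with all of the following properties.*

*(a) For every $b$, each of the three thresholds changes by a factor within $1\pm\epsilon$.*

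*(b) For every $b$, $\theta<1$ and $\alpha\le\theta\alpha_a(b)$,*

$$\pm(\tilde T-T)\preceq\frac{\epsilon}{1-\theta}(I-T) \tag{3}$$

*Hence every eigenvalue of $I-T$ is preserved to relative error $\epsilon/(1-\theta)$.*

*(c) Let $\theta\le1-2\epsilon$. For every deterministic schedule $(\alpha_j,b_j)$ with $\alpha_j\le\theta\alpha_a(b_j)$, every common start $\Sigma_0$ and every $k$,*

$$\|\tilde\Sigma_k-\Sigma_k\|_F\le\frac{2\epsilon}{1-\theta}\|\Sigma_0\|_F \tag{4}$$

*(d) If $b=1$ and every $M$ is an orthogonal projection, as in Kaczmarz and block Kaczmarz methods, then $\pm(\tilde T-T)\preceq\epsilon(I-T)$ for all $\alpha\le\alpha_a=2$.*

The size does not depend on the condition number, or on the norms and ranks of the examples. Over a finite horizon, $d$ can be replaced by the effective dimension $d_\lambda(H)=\operatorname{Tr}H(H+\lambda I)^{-1}$.

**Theorem 2.** *Let $0<\lambda\le\|H\|$. There is a distribution on at most $Cd_\lambda(H)/\epsilon^2$ examples for which Theorem 1(c) holds, with $6\epsilon$ in place of $2\epsilon$ in Eq 4, at all $k$ such that $\alpha_1+\dots+\alpha_k\le1/\lambda$.*

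Both results come from a general sparsification theorem. For finitely many complex $d\times d$ matrices $A_{ir},B_{ir}$, define

$$\mathcal F_i(X,Y)=\sum_r\|A_{ir}X-YB_{ir}\|_F^2,\qquad\mathcal F=\sum_{i=1}^n\mathcal F_i,\qquad S=\sum_{i,r}(A_{ir}^*A_{ir}+B_{ir}B_{ir}^*) \tag{5}$$

The case $X=Y$, $A=B$ is a sum of squared commutators, or quantum Laplacian. Taking $A=B=e_je_k'$ for each edge $jk$, and $X$ diagonal, recovers the Laplacian of a graph.

**Theorem 3.** *(a) There are weights $c_i\ge0$, at most $Cd/\epsilon^2$ of them nonzero, such that for all $X,Y$*

$$\Big|\sum_ic_i\mathcal F_i(X,Y)-\mathcal F(X,Y)\Big|\le\epsilon\,\mathcal F(X,Y) \tag{6}$$

*(b) For $\lambda>0$, at most $C(1+d_\lambda(S))/\epsilon^2$ nonzero weights suffice if $\epsilon\lambda(\|X\|_F^2+\|Y\|_F^2)$ is added to the right side.*

**Corollary 4.** *Let $\mathcal N$ be a completely positive, unital, self-adjoint map on $d\times d$ matrices. There is another such map $\tilde{\mathcal N}$, with at most $Cd/\epsilon^2$ Kraus operators, such that $\pm(\tilde{\mathcal N}-\mathcal N)\preceq\epsilon(I-\mathcal N)$.*

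Section 2 reviews earlier work. We derive Theorem 3 in Section 3, Theorems 1 and 2 in Section 4, and lower bounds in Section 4.4. Appendix A proves Corollary 4, and Appendix B treats Lindblad generators with detailed balance.

### 1.1 Example

Matching the Hessian is not enough. For $x\sim N(0,\operatorname{diag}(1,2))$ and $b=1$, [4] finds $\alpha_a\approx0.3048$. The points $\sqrt3e_1,\sqrt3e_2$ with probabilities $\frac13,\frac23$ have the same Hessian, but $\alpha_a=2/3$.

Matching fourth moments to relative accuracy is too expensive. For $x\sim N(0,I_d)$ we have $Q_1(X)=2X+(\operatorname{Tr}X)I$, which has rank $d(d+1)/2$. A dataset of $N$ points has $\operatorname{rank}\tilde Q_1\le N$.

Theorem 1 lies between these two requirements. For rank-one examples $x_i$ with new probabilities $q_i$, the number $1/\tilde\alpha_a(1)=\lambda_{\max}(\tilde L^{-1}\tilde Q_1)$ is the top eigenvalue of the Gram matrix with entries

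$$\sqrt{q_iq_j}\int_0^\infty(x_i'e^{-t\tilde H}x_j)^2\,dt$$

So, as in the Gaussian case, a nonnegative matrix of size linear in $d$ gives the threshold, now up to $1\pm\epsilon$.

For an isotropic start $\Sigma_0=I/d$, Eq 4 preserves the whole curve $E\|\eta_k\|^2$ to within $2\epsilon/(1-\theta)$. We do not claim this for each individual start, since Eq 4 is in Frobenius norm.

Finally, if $H$ has eigenvalues $j^{-2}$, then $d_\lambda(H)\le\pi/(2\sqrt\lambda)$. By Theorem 2, $O(\sqrt k/\epsilon^2)$ reused examples reproduce $k$ steps on fresh data, in any dimension.

## 2 Previous results

The condition $\alpha Q_1\prec L$ is due to Défossez and Bach [9]. Mulayoff and Michaeli [12] give the exact threshold for general sample Hessians and batch sizes. This notion of stability has recently been used to study language model training [5].

Batson, Spielman and Srivastava [2] showed that a sum of rank-one positive semidefinite $m\times m$ matrices $W_i$ has $O(m/\epsilon^2)$ nonzero weights with

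$$\pm\sum_i(c_i-1)W_i\preceq\epsilon\sum_iW_i \tag{7}$$

De Carli Silva, Harvey and Sato [6] extended this to any rank. With $m=d$, Eq 7 preserves the Hessian, which governs gradient descent. Applied to $Q_1$ or to Eq 5, it has $m\asymp d^2$ and gives $O(d^2/\epsilon^2)$ terms. This is the best earlier bound we know for Theorem 3(a).

Leverage sampling [15] and the instance-specific theory of Basu, Kothari, Liu and Meka [1] can go below the ambient dimension. They lose logarithmic factors, and they need a separate bound on the total leverage or connectivity of the family.

Cohen, Nelson and Woodruff [8] replace $m$ by a stable rank at the price of additive error. With a trace estimate, this offers another route to Theorem 1(a)–(c) for rank-one examples. That estimate grows with the rank of the examples.

Lancien and Winter [11] approximate any quantum channel in induced trace norm using $O(d\log d/\epsilon^2)$ Kraus operators. Their error is not measured relative to $I-\mathcal N$, so it does not control small spectral gaps.

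Several ingredients of our proof are borrowed:

- Two barriers are used in [2].
- Sparsification by repeated partial signings is due to Reis and Rothvoss [13]. We recall from [14] the idea of a volume that does not decrease on average under a signed step.
- Rank-one random probes are a known way to estimate matrix norms [3].
- Lemma 6 is a finite form of the commutator representation of detailed-balance Dirichlet forms [7, 16].

There are two new steps. A rank-one probe turns Eq 5 into a problem in $2d$ dimensions. One choice of signs can then serve all probes, because the slack in the barriers is allowed to depend on the probe.

## 3 Derivation of the sparsifier

It is enough to prove Theorem 3(b). For part (a), take $\lambda$ to be the smallest positive eigenvalue of $\mathcal F$ and use accuracy $\epsilon/2$. Then Eq 6 holds on the orthogonal complement of the kernel of $\mathcal F$. That kernel lies in the kernel of every $\mathcal F_i$, so Eq 6 holds everywhere. Also $d_\lambda(S)\le d$.

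By scaling, assume $\lambda=1$. We will use that $d_\lambda(\cdot)$ is increasing and concave on positive semidefinite matrices, being the trace of an increasing concave function.

### 3.1 Reduction to 2d dimensions

Let $u,v\in\{\pm1\}^d$ be independent, each with 4-wise independent uniform entries. In this section $E$ averages over the probe $(u,v)$, and $\|z\|_{L^2}=(Ez^2)^{1/2}$. The starting point is the identity

$$u'(A_{ir}X-YB_{ir})v=a_{ir}\,\xi_{X,Y},\qquad a_{ir}=(u'A_{ir},\,-v'B_{ir}'),\qquad\xi_{X,Y}=\begin{pmatrix}Xv\\Y'u\end{pmatrix} \tag{8}$$

Here a prime is the transpose without conjugation. The row $a_{ir}$ does not depend on $X,Y$, and the column $\xi_{X,Y}$ does not depend on $i,r$.

Define random $2d\times2d$ matrices $W_i=\sum_ra_{ir}^*a_{ir}\succeq0$. Since $E|u'Zv|^2=\|Z\|_F^2$,

$$E[\xi_{X,Y}^*W_i\xi_{X,Y}]=\mathcal F_i(X,Y),\qquad E\|\xi_{X,Y}\|^2=\|X\|_F^2+\|Y\|_F^2 \tag{9}$$

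The matrix $\bar W=\sum_iEW_i$ is block diagonal. Its blocks are $\sum A_{ir}^*A_{ir}$ and the complex conjugate of $\sum B_{ir}B_{ir}^*$. Hence $d_1(\bar W)\le2d_1(S)$.

Call a random vector $\xi$ *regular* if

$$\|\xi^*W_i\xi\|_{L^2}\le3E[\xi^*W_i\xi]\quad\text{for all }i \tag{10}$$

For vectors $y_j$ in a Hilbert space, expanding the fourth power gives $E\|\sum u_jy_j\|^4\le3(\sum\|y_j\|^2)^2$. Using this twice gives $E|u'Zv|^4\le9\|Z\|_F^4$. The triangle inequality over $r$ now shows that every $\xi_{X,Y}$ is regular.

Constant vectors $y$ are regular too, because $a_{ir}y$ is linear in the 4-wise independent vector $(u,v)$.

### 3.2 Choosing signs

**Lemma 5.** *Let $W_1,\dots,W_n$ be random positive semidefinite matrices on a finite probability space, for which constant vectors are regular. Let $D\ge\max(1,d_1(\sum_iEW_i))$ and $0<\delta\le1$. There is a deterministic $s\in\{-1,0,1\}^n$ with at most $16D/\delta^2$ zeros such that every regular $\xi$ satisfies*

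$$\Big|\sum_is_iE[\xi^*W_i\xi]\Big|\le6\delta\Big(E\|\xi\|^2+\sum_iE[\xi^*W_i\xi]\Big) \tag{11}$$

*Proof.* For random variables $y=(y_1,\dots,y_n)$ with $y_i\ge0$, put

$$W[y]=\sum_iy_iW_i,\qquad\Phi(y)=E\log\det(\delta I+W[y])$$

Call $y$ *admissible* if $0\le y_i\le1$ and $\|y_i\|_{L^2}\le\delta$ for every $i$.

For admissible $y$, Cauchy–Schwarz and Eq 10 for constant vectors give $EW[y]\preceq3\delta\sum_iEW_i$. Concavity of $\log\det$, followed by Jensen's inequality for $d_\delta$, gives

$$\Phi(2y)-\Phi(y)\le E\,d_\delta(W[y])\le d_\delta(EW[y])\le3D \tag{12}$$

The same two concavity bounds, with $\mathbf1=(1,\dots,1)$, give

$$\Phi(y)\le\Phi(\mathbf1)\le\Phi(\delta\mathbf1)+\delta^{-1}E\,d_1(W[\mathbf 1])\le\Phi(\delta\mathbf1)+D/\delta \tag{13}$$

**One sweep.** Start from an admissible $y$ and set $P^+=P^-=\delta I+W[y]$. We track

$$\Psi=E\log\det P^++E\log\det P^-$$

For $i=1,\dots,n$, compute the random variables

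$$\ell=\operatorname{Tr}(P^+)^{-1}W_i+\operatorname{Tr}(P^-)^{-1}W_i,\qquad h=\min(1,\ell)$$

Then add $(z_i\pm s_i)W_i$ to $P^\pm$, where the random slack $z_i$ and the deterministic sign $s_i$ are chosen as follows.

*Case 1: $\|h\|_{L^2}\le\delta$.* Set $z_i=h$. Let $P$ be either of $P^\pm$, and let $\mu$ be an eigenvalue of $P^{-1/2}W_iP^{-1/2}$. Since $0\le\mu\le\ell$, either $h=1$ or $\mu\le h$. In both cases

$$\big(1+(h+1)\mu\big)\big(1+(h-1)\mu\big)=1+\mu\big(2h-(1-h^2)\mu\big)\ge1$$

Both factors are therefore positive, so either choice $s_i=\pm1$ keeps $P^\pm\succ0$ at every point of the probability space. Taking logarithms, summing over $\mu$ and $P$, and averaging shows that the two possible changes of $\Psi$ have nonnegative sum. Choose $s_i=\pm1$ so that $\Psi$ does not decrease.

*Case 2: $\|h\|_{L^2}>\delta$.* Set $s_i=0$ and $z_i=\delta h/\|h\|_{L^2}$. Since $0\le z_ih\le1$, the potential $\Psi$ increases by at least

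$$E\log(1+z_i\ell)\ge E\log(1+z_ih)\ge\tfrac12E[z_ih]>\tfrac12\delta^2$$

**Counting zeros.** Let $n_0$ be the number of zeros in $s$. Both $z$ and $\hat y=(y+z)/2$ are admissible. At the end of the sweep, $(P^++P^-)/2=\delta I+W[2\hat y]$. Concavity and Eq 12 give

$$2\Phi(y)+\tfrac12n_0\delta^2\le\Psi\le2\Phi(2\hat y)\le2\Phi(\hat y)+6D$$

If $n_0>16D/\delta^2$, then $\Phi(\hat y)>\Phi(y)+D$. In that case discard $s$ and sweep again from $\hat y$. If we begin at $y=\delta\mathbf1$, Eq 13 shows that this happens at most $1/\delta$ times. So some sweep has $n_0\le16D/\delta^2$.

**The error.** At the end of that sweep, $P^\pm\succ0$ gives

$$\pm\sum_is_iW_i\preceq\delta I+\sum_i(y_i+z_i)W_i$$

Evaluate at a regular $\xi$ and average. Since $\|y_i+z_i\|_{L^2}\le2\delta$, Cauchy–Schwarz and Eq 10 give Eq 11. ∎

### 3.3 Iteration

We need to keep the effective dimension under control as the weights change. Append to each $W_i$ the deterministic $1\times1$ block

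$$\tau_i=\operatorname{Tr}\big(E[W_i](I+\bar W)^{-1}\big),\qquad\sum_i\tau_i=d_1(\bar W)$$

For $\hat W_i=W_i\oplus\tau_i$, constant vectors and the vectors $(\xi_{X,Y},0)$ are still regular. They remain so when the $\hat W_i$ are multiplied by nonnegative weights. Put

$$F_c(\xi)=E\|\xi\|^2+\sum_ic_iE[\xi^*\hat W_i\xi],\qquad D=3+4d_1(\bar W),\qquad N=2^{18}D/\epsilon^2$$

Start with $c=\mathbf1$. While the number $m$ of nonzero weights exceeds $N$, apply Lemma 5 to the corresponding matrices $c_i\hat W_i$ with $\delta=\sqrt{32D/m}$.

At most $m/2$ signs are zero. After replacing $s$ by $-s$ if needed, at least $m/4$ signs equal $-1$. Replace $c_i$ by $(1+s_i)c_i$. This removes at least a quarter of the terms, and it multiplies $F_c(\xi)$ by a factor within $1\pm6\delta$ for every regular $\xi$.

Since $m$ decreases geometrically, the errors over any number of rounds satisfy

$$\sum6\delta\le\frac{6\sqrt{32D/N}}{1-\sqrt{3/4}}\le\frac\epsilon2$$

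So at every stage, for all regular $\xi$,

$$(1-\epsilon)F_{\mathbf1}(\xi)\le F_c(\xi)\le(1+\epsilon)F_{\mathbf1}(\xi) \tag{14}$$

It remains to check, by induction, that this $D$ is valid in the next round. Write $\bar W_c=\sum c_iEW_i$. For constant vectors, Eq 14 gives $I+\bar W_c\succeq\frac12(I+\bar W)$ and $\sum c_i\tau_i\le1+2d_1(\bar W)$. Therefore

$$d_1\Big(\sum_ic_iE\hat W_i\Big)\le1+\operatorname{Tr}\bar W_c(I+\bar W_c)^{-1}\le1+2\sum_ic_i\tau_i\le D$$

The process ends with at most $N$ terms. Eqs 9 and 14, with $d_1(\bar W)\le2d_1(S)$, prove Theorem 3. ∎

The construction is deterministic. The standard 4-wise independent sample space has $O(d^4)$ points, and there are $O(\log n)$ rounds of at most $1+\sqrt n$ sweeps. It therefore takes polynomially many exact operations, counting square roots, logarithms and eigendecompositions as operations. We make no claim that it is practical.

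## 4 Derivation of the small dataset

Only $E[M]$ and $E[M\otimes M]$ enter Theorems 1 and 2. By Carathéodory's theorem we may assume that $\mathcal D$ has finitely many examples $M_i$, with probabilities $p_i$. We treat both theorems together, with $\lambda=0$ and $d_0(H)=d$ for Theorem 1.

### 4.1 SGD as a sum of squares

Sparsifying the commutators $M_iX-XM_i$ controls $Q_1$ only on the scale $L/\alpha_m$, and $\alpha_m$ may be much smaller than $\alpha_a$. To reach $\alpha_a$ we use weighted commutators.

**Lemma 6.** *Let $G\succ0$, let $M$ be Hermitian, and let $K$ solve $KG+GK=MGM$. There are finitely many pairs $A_r,B_r$ with $\sum A_r^*A_r=\sum B_rB_r^*=K$ and, for all $X$,*

$$\sum_r\|A_rX-XB_r\|_F^2=\langle X,\,KX+XK-MXM\rangle \tag{15}$$

*Proof.* Work in a basis where $G=\operatorname{diag}(g_j)$, and put $\nu_{jk}=\frac12\log(g_j/g_k)$. The function $\operatorname{sech}$ has a positive Fourier transform, so there is a real Gram factorization

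$$\sum_r\gamma_r(j,k)\gamma_r(l,m)=\tfrac12\operatorname{sech}(\nu_{jk}-\nu_{lm})$$

Define $(A_r)_{jk}=\gamma_r(j,k)M_{jk}e^{\nu_{jk}}$ and $(B_r)_{jk}=\gamma_r(j,k)M_{jk}e^{-\nu_{jk}}$. Since $\frac12\operatorname{sech}\nu_{km}=\sqrt{g_kg_m}/(g_k+g_m)$,

$$\sum_r(A_r^*A_r)_{km}=\sum_r(B_rB_r^*)_{km}=\frac{(MGM)_{km}}{g_k+g_m}=K_{km}$$

The cross term is

$$2\sum_r\langle A_rX,XB_r\rangle=\sum_{j,k,l,m}\overline{M_{jk}X_{km}}\,X_{jl}M_{lm}\,\big(1+\tanh(\nu_{jk}-\nu_{lm})\big)$$

Exchanging $j\leftrightarrow k$ and $l\leftrightarrow m$ conjugates the product of entries and changes the sign of $\tanh$. So the $\tanh$ part is purely imaginary. The real part is $\langle MX,XM\rangle=\langle X,MXM\rangle$, which gives Eq 15. ∎

**Lemma 7.** *If $\alpha\le\theta\alpha_a(b)$, then $\pm T\preceq I-(1-\theta)\alpha L$.*

*Proof.* The bound on $T$ follows from $\alpha Q_b\preceq\theta L$. For $-T$, split $X$ into its positive and negative parts. Since $T$ preserves positive semidefinite matrices, $-\langle X,TX\rangle\le\langle|X|,T|X|\rangle$. Now apply the bound on $T$, noting that $\|X\|_F^2$ and $\langle X,LX\rangle=2\operatorname{Tr}HX^2$ are the same for $X$ and $|X|$. ∎

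Take $b=1$ and the rate $a=\alpha_a(1)/2$. By Lemma 7, the series $G=\sum_{k\ge0}T^k(I)$ converges. It satisfies $G\succeq I$ and $aL(G)-a^2Q_1(G)=I$.

Apply Lemma 6 to $G$ and each $\sqrt a\,M_i$. This gives matrices $K_i$ and forms $\mathcal G_i(X,Y)=\sum_r\|A_{ir}X-YB_{ir}\|_F^2$. The average $K=\sum p_iK_i$ solves

$$KG+GK=aQ_1(G)=HG+GH-I/a$$

By uniqueness, $K=H-G^{-1}/(2a)\preceq H$. For symmetric $X$ we obtain

$$0\le a\langle X,M_iXM_i\rangle=2\mathcal G_i(X,0)-\mathcal G_i(X,X),\qquad2\sum_ip_i\mathcal G_i(X,0)\le\langle X,LX\rangle \tag{16}$$

### 4.2 Learning rates and spectrum

Theorem 3 can sparsify several families with the same weights. Place their matrices in separate diagonal blocks, and then restrict $X,Y$ to one block at a time. We use four families, the last one with scalar $X$:

$$p_i\mathcal G_i(X,Y),\qquad p_i\alpha_m(1)\|M_iX-YM_i\|_F^2,\qquad p_i\|M_i^{1/2}X\|_F^2,\qquad p_i\|H\|\,|X|^2$$

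The total dimension is $3d+1$, and $S\preceq\operatorname{diag}(2H,4H,H,\|H\|)$. For $0<\lambda\le\|H\|$ we have $d_\lambda(S)\le7d_\lambda(H)+1$ and $d_\lambda(H)\ge1/2$.

Apply Theorem 3 with accuracy $\epsilon_0$, a sufficiently small universal multiple of $\epsilon$. This leaves $O(d_\lambda(H)/\epsilon^2)$ examples. The fourth family gives $|\sum c_ip_i-1|\le2\epsilon_0$. Hence the probabilities $q_i=c_ip_i/\sum_jc_jp_j$ satisfy the same estimates with $O(\epsilon_0)$ in place of $\epsilon_0$. These probabilities define $\tilde{\mathcal D}$.

Write $\Delta=\tilde H-H$ and $\Lambda=L+\lambda I$. The third family controls $\Delta$, and the first family with Eq 16 controls $Q_1$:

$$\pm\Delta\preceq O(\epsilon_0)(H+\lambda I),\qquad\pm\alpha_a(1)(\tilde Q_1-Q_1)\preceq O(\epsilon_0)\Lambda$$

To pass to batch size $b$, note three facts:

- $\alpha_a(b)\le b\,\alpha_a(1)$, because $Q_b\succeq Q_1/b$.
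- $\alpha_a(b)\le2/\|H\|$, by testing $\alpha Q_b\preceq L$ on the projection onto a top eigenvector of $H$.
- $\tilde H\otimes\tilde H-H\otimes H=\Delta\otimes\tilde H+H\otimes\Delta$ lies between $\pm O(\epsilon_0)\|H\|\Lambda$.

Substituting in Eq 2 gives, uniformly in $b$,

$$\pm(\tilde L-L)\preceq O(\epsilon_0)\Lambda,\qquad\pm\alpha_a(b)(\tilde Q_b-Q_b)\preceq O(\epsilon_0)\Lambda \tag{17}$$

Consequently

$$\pm(\tilde T-T)\preceq\epsilon\alpha\Lambda\qquad\text{for all }\alpha\le\alpha_a(b) \tag{18}$$

For the rest of this subsection let $\lambda=0$.

*Part (a).* The claim for $\alpha_a^{\rm gd}$ follows from the bound on $\Delta$. The claim for $\alpha_a$ follows from Eq 17, since $1/\alpha_a(b)$ is the maximum of $\langle X,Q_bX\rangle/\langle X,LX\rangle$.

For $\alpha_m$, the second family with $Y=0$ shows that $Q_1(I)$ is preserved to relative error $O(\epsilon_0)$. Also $|y'\Delta z|\le O(\epsilon_0)\|H^{1/2}y\|\|H^{1/2}z\|$ for all $y,z$, so

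$$|y'(\tilde H^2-H^2)y|=|y'\Delta\tilde Hy+y'H\Delta y|\le O(\epsilon_0)\|H\|\,y'Hy$$

Since $H^2\preceq Q_b(I)$, we have $\alpha_m(b)\|H\|\le2$. Thus $\pm\alpha_m(b)(\tilde Q_b(I)-Q_b(I))\preceq O(\epsilon_0)H$. The claim follows because $2/\alpha_m(b)$ is the maximum of $y'Q_b(I)y/y'Hy$.

*Part (b).* Combine Eq 18 with $I-T\succeq(1-\theta)\alpha L$.

*Part (d).* When $M_i^2=M_i$ and $b=1$,

$$\langle X,(I-T)X\rangle=\alpha\Big(1-\frac\alpha2\Big)\langle X,LX\rangle+\frac{\alpha^2}2\sum_ip_i\|M_iX-XM_i\|_F^2 \tag{19}$$

The last sum vanishes at $X=I$, so $\alpha_a=2$. For $\alpha\le2$ both terms are nonnegative. The third and second families preserve them to relative error $\epsilon$.

### 4.3 Schedules

We now prove Theorem 1(c) and Theorem 2. Let $T_j$ be the operator at step $j$, and put

$$U_j=\frac{T_j}{1+\alpha_j\lambda},\qquad\tilde U_j=\frac{\tilde T_j}{1+\alpha_j\lambda},\qquad R_j=\frac{1-\theta}2\cdot\frac{\alpha_j\Lambda}{1+\alpha_j\lambda}\succ0$$

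Lemma 7, Eq 18 and $\epsilon\le(1-\theta)/2$ give

$$\pm U_j\preceq I-R_j,\qquad\pm\tilde U_j\preceq I-R_j,\qquad\pm(\tilde U_j-U_j)\preceq\frac{2\epsilon}{1-\theta}R_j$$

If $\pm U\preceq I-R$ with $R\succ0$, then

$$(I-U^2)^{-1}=\tfrac12(I-U)^{-1}+\tfrac12(I+U)^{-1}\preceq R^{-1}$$

Hence $\langle X,RX\rangle\le\|X\|_F^2-\|UX\|_F^2$.

Fix symmetric $X,Y$. Let $X_j=\tilde U_{j-1}\cdots\tilde U_1X$ and $Y_j=U_{j+1}\cdots U_kY$. The last inequality telescopes to

$$\sum_{j\le k}\langle X_j,R_jX_j\rangle\le\|X\|_F^2,\qquad\sum_{j\le k}\langle Y_j,R_jY_j\rangle\le\|Y\|_F^2$$

By Cauchy–Schwarz,

$$|\langle Y,(\tilde U_k\cdots\tilde U_1-U_k\cdots U_1)X\rangle|=\Big|\sum_{j\le k}\langle Y_j,(\tilde U_j-U_j)X_j\rangle\Big|\le\frac{2\epsilon}{1-\theta}\|X\|_F\|Y\|_F$$

Multiplying by $\prod_j(1+\alpha_j\lambda)$ gives

$$\|\tilde\Sigma_k-\Sigma_k\|_F\le\frac{2\epsilon}{1-\theta}\,e^{\lambda(\alpha_1+\dots+\alpha_k)}\|\Sigma_0\|_F$$

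This completes the proofs of Theorems 1 and 2. ∎

### 4.4 Lower bounds

**The size in Theorems 1 and 3(a) is optimal for $d^{-1/2}\le\epsilon\le1/2$.** Let $M=xx'$ with $x$ uniform on the vectors $(e_j+e_k)/\sqrt2$, $j<k$. Then $H$ has diagonal entries $1/d$, off-diagonal entries $1/(d(d-1))$, and norm $2/d$.

Letting $\alpha,\theta\to0$ in Eq 3 and testing on rank-one matrices forces $\pm(\tilde H-H)\preceq\epsilon H$. So does Eq 6 for the forms $p_i\|M_i^{1/2}X\|_F^2$. In either case $\|\tilde H-H\|_F\le2\epsilon/\sqrt d$, and the new weights sum to $\operatorname{Tr}\tilde H\ge1/2$.

With $N$ nonzero weights, the off-diagonal part of $\tilde H$ has Frobenius norm at least $1/\sqrt{8N}$. That of $H$ has norm at most $2/d$. Hence

$$\frac1{\sqrt{8N}}\le\frac{2\epsilon}{\sqrt d}+\frac2d\le\frac{4\epsilon}{\sqrt d},\qquad N\ge\frac d{128\epsilon^2}$$

**Part (d) does not extend to general data.** Take $d(d+1)/2+1$ generic unit vectors $u_i$. Up to scale there is one relation $\sum t_iu_iu_i'=0$, and every $t_i$ is nonzero. Let $M_i=r_iu_iu_i'$, where $r_i=2$ if $t_i>0$ and $r_i=1/2$ otherwise. Take $p_i$ proportional to $t_i/(r_i^2-r_i)>0$.

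Then $E[M^2]=H$, so Eq 19 still holds and $\alpha_a=2$. At this rate $T(I)=I$. Relative approximation of $I-T$ forces $\tilde T(I)=I$, that is, $\sum q_i(r_i^2-r_i)u_iu_i'=0$. All $d(d+1)/2+1$ examples must therefore be kept. So some dependence on $\theta$ in Eq 3 is necessary.

## 5 Appendix

## A Quantum channels

We prove Corollary 4. Since $\mathcal N=(\mathcal N+\mathcal N^*)/2$, we may split each Kraus operator into its Hermitian and skew-Hermitian parts. This gives $\mathcal N(X)=\sum V_iXV_i$ with $V_i$ Hermitian and $\sum V_i^2=I$.

For $\mathcal F_i(X,Y)=\|V_iX-YV_i\|_F^2$ we have

$$\mathcal F(X,X)=2\langle X,(I-\mathcal N)X\rangle,\qquad\mathcal F(Y,-Y)\le4\|Y\|_F^2$$

Take weights from Theorem 3(a) and let $Z=\sum c_iV_i^2$. Setting $Y=0$ in Eq 6 gives $\|Z-I\|\le\epsilon$. The sesquilinear form of Eq 6, applied to the pairs $(Y,-Y)$ and $(X,X)$, gives

$$|\langle Y,ZX-XZ\rangle|=\Big|\sum_i(c_i-1)\langle V_iY+YV_i,\,V_iX-XV_i\rangle\Big|\le2\epsilon\|Y\|_F\,\mathcal F(X,X)^{1/2}$$

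To restore unitality, add the Kraus operator $V_0=((1+2\epsilon)I-Z)^{1/2}$. Its eigenvalues are at least $\sqrt\epsilon$. Comparing entries in an eigenbasis of $Z$,

$$\|V_0X-XV_0\|_F^2\le\frac1{4\epsilon}\|ZX-XZ\|_F^2\le\epsilon\,\mathcal F(X,X)$$

The map $\tilde{\mathcal N}(X)=(V_0XV_0+\sum c_iV_iXV_i)/(1+2\epsilon)$ is completely positive, unital and self-adjoint. Writing $I-\tilde{\mathcal N}$ as a sum of squared commutators gives

$$\frac{1-\epsilon}{1+2\epsilon}(I-\mathcal N)\preceq I-\tilde{\mathcal N}\preceq I-\mathcal N$$

Replacing $\epsilon$ by $\epsilon/3$ finishes the proof. ∎

## B Generators with detailed balance

Let $\sigma\succ0$ be a density matrix and $G=\sigma^{1/2}$. For Hermitian $M_i$, let $K_i$ be as in Lemma 6, and put $J_i=G^{1/2}M_iG^{-1/2}$ and $F_i=G^{1/2}K_iG^{-1/2}$. Consider

$$\mathcal L=\sum_i\mathcal L_i,\qquad\mathcal L_i(\rho)=J_i\rho J_i^*-F_i\rho-\rho F_i^*$$

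We have $F_i+F_i^*=J_i^*J_i$ and $\mathcal L_i(\sigma)=0$. So each $\mathcal L_i$ is a Lindblad generator with one jump operator and stationary state $\sigma$. Such sums are the standard form of generators with KMS detailed balance [10].

The substitution $\rho=G^{1/2}XG^{1/2}$ turns $-\mathcal L_i$ into the operator in Eq 15. Theorem 3(a) therefore gives a generator $\sum c_i\mathcal L_i$ with $O(d/\epsilon^2)$ of the original jump operators. It has exactly the same stationary states. Every eigenvalue, including the spectral gap, is preserved within a factor $1\pm\epsilon$.

## References

[1] A. Basu, P. Kothari, Y. P. Liu, and R. Meka. Sparsifying sums of positive semidefinite matrices. Preprint, 2025.

[2] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[3] Z. Bujanović and D. Kressner. Norm and trace estimation with random rank-one vectors. *SIAM J. Matrix Anal. Appl.*, 42(1), 2021.

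[4] Y. Bulatov and B. Grossman. Convergent learning rates for linear SGD. Preprint, 2020.

[5] Y. Cai, H. Wen, H. Huang, D. Liu, Y. Ma, and K. Lyu. Does LLM pre-training typically occur at the edge of stability? arXiv:2610.36778, 2026.

[6] M. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1), 2016.

[7] C.-F. Chen and C. Rouzé. Quantum Gibbs states are locally Markovian. Preprint, 2025.

[8] M. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[9] A. Défossez and F. Bach. Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions. arXiv:1412.0156, 2014.

[10] F. Fagnola and V. Umanità. Generators of KMS symmetric Markov semigroups on B(h): symmetry and quantum detailed balance. *Comm. Math. Phys.*, 298, 2010.

[11] C. Lancien and A. Winter. Approximating quantum channels by completely positive maps with small Kraus rank. *Quantum*, 8, 2024.

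[12] R. Mulayoff and T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024. arXiv:2306.07850.

[13] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[14] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. Preprint, 2026 (cited from memory).

[15] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40(6), 2011.

[16] M. Vernooij and M. Wirth. Derivations and KMS-symmetric quantum Markov semigroups. *Comm. Math. Phys.*, 403, 2023.
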